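# Tight Bounds for Elastic Cache on $M^{th}$ Request Policies: For $M\ge2$, Deterministic Timers Match Randomized Ones under i.i.d. Inter-request Times

Claude

*Autonomous unpublished manuscript*

## Abstract

An elastic cache pays for storage time and for misses. In this model, the *cache on $M^{th}$ request* policies of Carlsson and Eager have best competitive ratio $M+1$. We determine how far this ratio can be lowered by policies that still take $M$ misses to reinsert an object after a long idle period, but may use arbitrary bounded timers and unlimited memory. We show that (i) the optimal deterministic ratio is $(M+1+\sqrt{(M-1)^2+4})/2$, (ii) the optimal randomized ratio is an explicit constant $\rho_M=M+\frac1{2M}+O(M^{-2})$, with $\rho_2\approx2.310$, and (iii) no such policy can guarantee less than $\rho_M$ even when inter-request times are i.i.d. with a known distribution. Our main result is that (iv) for $M\ge2$, a *deterministic* policy guarantees $\rho_M$ in steady state for every i.i.d. inter-request distribution, without knowing the distribution and without keeping any state for idle objects. This is impossible for $M=1$. For $M=2$ and a suitable window, the same policy has ratio at most $e/(e-1)$ at every Poisson rate, which is the best possible peak even when the rate is known.

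**Keywords:** Elastic caching, selective insertion, lower bounds, derandomization

## 1 Introduction

A content provider that rents cache space pays for every object it keeps, including the many that are never requested again. A common remedy is to insert an object only after several requests [1]. Carlsson and Eager [2] analyzed such *cache on $M^{th}$ request* policies under proportional storage and bandwidth costs. They proved that their policies, which evict with a fixed timer, have best competitive ratio $M+1$.

They also found that *single-window on $2^{nd}$* stays far below its worst-case ratio of 3 for exponential, Erlang, deterministic and Pareto inter-request times. Under Poisson requests its peak is only slightly above the value $e/(e-1)\approx1.582$ obtained with a known rate. This leaves two questions. How much of the ratio $M+1$ is caused by selective insertion itself? And what average-case ratio can be guaranteed for *all* inter-request distributions?

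We answer both exactly. First, we find the optimal deterministic and randomized competitive ratios, $c_M$ and $\rho_M$, among policies that need $M$ misses to reinsert an object after a long idle period. Second, we show that the lower bound $\rho_M$ already holds for i.i.d. inter-request times with a known distribution and a non-increasing hazard rate. Table 1 gives some values.

| $M$ | Policies of [2], arbitrary or i.i.d. input | Best deterministic, arbitrary input ($c_M$) | Best randomized, arbitrary or i.i.d. input ($\rho_M$) | Best deterministic, i.i.d. input ($\rho_M$) |
|---|---|---|---|---|
| 2 | 3 | 2.618 | 2.310 | 2.310 |
| 3 | 4 | 3.414 | 3.199 | 3.199 |
| 4 | 5 | 4.303 | 4.144 | 4.144 |

*Table 1: Tight guarantees relative to the optimal offline policy.*

Third, for $M\ge2$ we attain $\rho_M$ on i.i.d. input with a deterministic window-based policy. The difficulty is that such a policy restarts after every idle period. It cannot learn the distribution over time, and it does not know how many requests will arrive before the next restart. Our policy reads its timers from the Gray code of its request counter. The resulting deviation from random timers is one-sided, and small enough to be charged to the requests that precede insertion. For $M=1$ there are no such requests, and we prove that deterministic restarting policies cannot match randomized ones.

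Finally, we show that this protection does not raise the Poisson peak. With $M=2$ and a suitable window, the policy has peak exactly $e/(e-1)$, and its ratio tends to 1 at both low and high rates.

Sections 2 and 3 define the model and the policies. Section 4 treats arbitrary request sequences. Sections 5 and 6 give the steady-state lower and upper bounds, and Section 7 considers Poisson requests. Sections 8 and 9 discuss related work and conclude.

## 2 System Model

We use the single-object model of [2], with time scaled so that a miss and one time unit of storage both cost 1 (that is, $R=1$). A sequence of $N$ requests has inter-request times, or *gaps*, $a_2,\dots,a_N>0$. The object is initially uncached and is fetched only on a miss.

After request $i$, an online policy chooses a timer $t_i\ge0$ and keeps the object until the next request or until the timer expires. A zero timer means that the object is not kept. A gap $a$ that begins with timer $t$ costs
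$$k(t,a)=\min[t,a]+\mathbf 1[a>t].$$
The total online cost and the optimal offline cost [2, Section 4.1] are
$$C=1+\sum_{i=2}^N k(t_{i-1},a_i)+t_N,\qquad C_{opt}=1+\sum_{i=2}^N\min[a_i,1].$$

The *competitive ratio* is the supremum of $E[C]/C_{opt}$ over all sequences, chosen without seeing the policy's random choices. For i.i.d. gaps, the *steady-state ratio* is $\limsup_{N\to\infty}E[C]/E[C_{opt}]$. Its supremum over all gap distributions is the *peak steady-state ratio*, which never exceeds the competitive ratio.

If the gaps have survival function $S(x)=P(a>x)$, a timer $t$ has expected cost
$$\varphi(t)=E[k(t,a)]=S(t)+\int_0^tS(x)\,dx. \tag{1}$$

## 3 Insertion policies

Our lower bounds apply to the following class.

**Definition.** A policy is *$M$-selective* if there is a finite $W$ such that all timers are at most $W$, and
$$t_{i-1}>0\ \text{ and }\ a_i>W\quad\Longrightarrow\quad t_i=\dots=t_{i+M-2}=0 .$$

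Thus, when a cached object stays idle for longer than $W$, its next $M$ requests miss. The policy may otherwise use the entire history and random choices. The class contains the *always on $M^{th}$*, *single-window on $M^{th}$* and (for $M=2$) *dual-window on $2^{nd}$* policies of [2]. The definition remains satisfied when $W$ is increased, so we assume $W\ge1$.

**Constants.** Let $c=c_M$ be the larger root of $(c-M)(c-1)=1$. Let $\tau\in(0,1]$ be the unique solution of $(M-1)(1-e^{-\tau})=1-\tau$, and put
$$\rho=\rho_M=\frac1{1-e^{-\tau}},\qquad \theta=e^{-\tau}.$$
These constants satisfy
$$\rho\tau-1=\rho-M>0,\qquad \rho\theta=\rho-1,\qquad e^\tau-1=\frac1{\rho-1}. \tag{2}$$
Since $\tau=1/M+O(M^{-2})$, the first identity gives $\rho_M=M+\frac1{2M}+O(M^{-2})$. For $M=1$ we have $\rho=e/(e-1)$. For $M=2$ we have $\tau=\theta=0.567143\ldots$

**Sessions.** Our upper bounds use simple members of the class. Fix any window $W\ge1$, and split the requests into *sessions* at the gaps longer than $W$. The first $M-1$ requests of a session receive timer 0, and all state is discarded between sessions.

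For $M\ge2$, let $y_1,\dots,y_{M-1}$ be the first gaps of the session. Define
$$s=\theta\sum_{j<M}\min[y_j,1],\qquad \Phi(w)=e^w-1-w\ \ (w\ge0),$$
$$T(s,u)=\min\Big[1,\ s+\max\Big[\Phi^{-1}(s),\ \ln\Big(1+\frac u{\rho-1}\Big)\Big]\Big],\qquad 0<u\le1 .$$
The following policies differ in the timer given to request number $M+n$ of a session, $n\ge0$.

- **Fixed-timer on $M^{th}$:** The timer is $c-M=1/(c-1)$.
- **Random-timer on $M^{th}$:** The timer is $T(s,U)$, with $U$ uniform on $(0,1]$.
- **Gray-timer on $M^{th}$:** The timer is $T(s,z_n)$. For $n=\sum_in_i2^i$ in binary,
$$z_n=1-x_n,\qquad x_n=\sum_{i\ge0}(n_i\oplus n_{i+1})\,2^{-i-1}.$$
The sequence $z_n$ begins $1,\frac12,\frac14,\frac34,\frac58,\frac18,\frac38,\frac78$.

If $s\ge1-\ln2$ then $T(s,u)=1$, the timer recommended in [2]. The last two policies therefore shorten their timers only in sessions that open with a tight burst.

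## 4 Worst-case bounds

The costs of the three policies add over sessions. Since $W\ge1$, a session with internal gaps $y_j$ contributes $1+\sum_j\min[y_j,1]$ to $C_{opt}$. A session of fewer than $M$ requests has online cost less than $M$. Any other session pays for $M$ misses, for the gaps $y_j$ with $j\ge M$, and for its last timer.

### 4.1 Deterministic policies

**Theorem 4.1.** *For $M\ge1$, the best competitive ratio of a deterministic $M$-selective policy is*
$$c_M=\tfrac12\Big(M+1+\sqrt{(M-1)^2+4}\Big).$$
*It is achieved by fixed-timer on $M^{th}$.*

*Proof.* Let $t^*=1/(c-1)\le1$. Since $1+t^*=ct^*$, we have $k(t^*,y)\le c\min[y,1]$ for all $y$. The $M$ misses and the last timer of a session cost $M+t^*=c$. This proves the upper bound.

For the lower bound, fix $\delta>0$. The adversary answers a timer $t<t^*$ with a gap $t+\delta$, and a timer $t\ge t^*$ with a gap $W+1$. Every request misses, so $C\ge N$.

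A gap of the first kind costs at most $t+\delta$ offline. Its online cost is $1+t\ge ct$, with a surplus of 1 when $t=0$. A gap of the second kind costs 1 offline and at least $1+t^*=c-(M-1)$ online. It is followed by $M-1$ zero timers, whose surpluses cover the difference, except possibly once at the end of the sequence. Hence
$$C\ge c\,(C_{opt}-1-N\delta)-(M-1).$$
Using $N\le C$ gives $(1+c\delta)C\ge c\,C_{opt}-c-M$. Let $N\to\infty$ and then $\delta\to0$. ∎

For $M=2$ and $W=1$, the optimal policy is the dual-window rule of [2] with a timer of about $0.618$. Its window is longer than its timer, a regime that [2] excludes.

### 4.2 Randomized policies

**Lemma 4.2.** *For $M\ge2$, $s\ge0$ and $y>0$,*
$$E[k(T(s,U),y)]\le\rho\min[y,1],\qquad E[T(s,U)]\le\rho-M+\rho s .$$

*Proof.* Let $v=\Phi^{-1}(s)$, so that $s+v=e^v-1$. Note that $\rho>2$.

Case $v<\tau$: Here $s+\tau<e^\tau-1<1$. The function $G(y)=P(T(s,U)<y)$ equals 0 for $y\le s+v$ and 1 for $y>s+\tau$. In between,
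$$G(y)=(\rho-1)(e^{y-s}-1),\qquad s+v<y\le s+\tau. \tag{3}$$
The expected cost of a gap $y$ is
$$K(y)=G(y)+\int_0^y(1-G(x))\,dx. \tag{4}$$
Thus $K(y)=y$ up to $s+v$, where $K$ jumps to $\rho(s+v)$. It then has slope $G'+1-G=\rho$ up to $s+\tau$, and is constant afterwards. Therefore $K(y)\le\rho\min[y,s+\tau]$ and $1+E[T(s,U)]=\rho(s+\tau)$. Both claims follow, using (2).

Case $v\ge\tau$: The timer is the constant $t=\min[1,e^v-1]\ge1/(\rho-1)$. Then $1+t\le\rho t$, which gives the first claim. Also $s\ge t-\ln(1+t)$. The function
$$\rho\big(\tau+t-\ln(1+t)\big)-1-t$$
vanishes at $t=1/(\rho-1)$ and has derivative $\rho t/(1+t)-1\ge0$ beyond that point. Hence $1+t\le\rho(\tau+s)$, which gives the second claim. ∎

**Theorem 4.3.** *For $M\ge2$, the best competitive ratio of a randomized $M$-selective policy is $\rho_M$. It is achieved by random-timer on $M^{th}$.*

*Proof.* By Lemma 4.2, a session of at least $M$ requests has expected cost at most
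$$M+\rho\sum_{j\ge M}\min[y_j,1]+(\rho-M+\rho s)\le\rho\Big(1+\sum_j\min[y_j,1]\Big).$$
Shorter sessions cost less than $M<\rho$. The lower bound follows from Theorem 5.1 below. ∎

## 5 Steady-state: Lower Bound

From now on the gaps are i.i.d. This assumption alone does not improve the guarantee of the policies in [2]. Given their timer $t>0$, let a gap be $\epsilon^2$ with probability $1-\epsilon$, and $t+\epsilon^2$ otherwise. As $\epsilon\to0$, each burst costs $M+t$ online and $\min[t,1]$ offline, a ratio of at least $M+1$. The next theorem limits what any other choice of timers can achieve.

**Theorem 5.1.** *For $M\ge1$, there are gap distributions $F_\epsilon$, with finite means and non-increasing hazard rates, on which every $M$-selective policy has steady-state ratio at least $\rho_M-o(1)$ as $\epsilon\to0$. The error term depends only on $\epsilon$, $M$ and $W$. The policy may be randomized and may know $F_\epsilon$.*

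*Proof.* Let $\delta=\epsilon^2$, with $\epsilon$ small. Define $F_\epsilon$ by the hazard rate
$$h(x)=\begin{cases}\delta^{-1}\ln(1/\epsilon),&x\le\delta,\\ 1,&\delta<x\le\delta+\tau,\\ \epsilon,&x>\delta+\tau.\end{cases}$$
By (1), $\varphi'=S\cdot(1-h)$. Every timer therefore has expected cost at least $\varphi(\delta)\ge S(\delta)=\epsilon$, while a zero timer costs 1. With $q=S(W)$, we also have
$$\epsilon e^{-\tau-\epsilon W}\le q\le\epsilon,\qquad E[\min[a,1]]\le\delta+\epsilon(1-\tau e^{-\tau}).$$

Among the first $N-1$ timers, let $N_0$ be the number of zero timers. Let $L$ be the number of positive timers followed by a gap longer than $W$. A timer is independent of the gap that follows it, so
$$E[L]=q(N-1-E[N_0]),\qquad E[C]\ge\epsilon(N-1)+(1-\epsilon)E[N_0].$$
Selectivity gives $N_0\ge(M-1)(L-1)$. Combining these relations,
$$\liminf_{N\to\infty}\frac{E[C]}N\ge\frac{\epsilon+(M-1)q}{1+(M-1)q}.$$
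Divide by the upper bound on $E[\min[a,1]]$ and let $\epsilon\to0$. The resulting lower bound tends to
$$\frac{1+(M-1)e^{-\tau}}{1-\tau e^{-\tau}}=\frac1{1-e^{-\tau}}=\rho,$$
where we substituted $M-1=(1-\tau)/(1-e^{-\tau})$. ∎

## 6 Steady-state: Deterministic Timers

Let $q=P(a>W)$ and $r=1-q$. Session lengths are geometric, so the timer with index $n$ is used with frequency proportional to $r^n$. The policy does not know $r$. We therefore need one sequence that imitates the uniform distribution under all geometric weights.

### 6.1 The timer sequence

**Lemma 6.1.** *Let $w_0\ge w_1\ge\dots\ge0$ be summable, with $w_n-w_{n+1}$ non-increasing. For every $u\in[0,1]$,*
$$0\le\sum_{n\ge0}w_n\big(u-\mathbf 1[z_n<u]\big)\le w_0 .$$

*Proof.* Let $\mu$ be the measure with mass $w_n$ at $x_n$. We show that, for every dyadic rational $\xi\in[0,1)$,
$$0\le\mu[0,\xi)-\xi\,\mu[0,1)\le w_0. \tag{5}$$
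Letting $\xi\downarrow1-u$ then proves the lemma for $u>0$. The case $u=0$ is trivial.

Consider a half-open dyadic interval $I$ of length $2^{-i}$, and put $L=2^{i+1}$. The condition $x_n\in I$ determines the bits $n_0,\dots,n_i$ up to complementing all of them. It therefore says that $n\equiv\alpha$ or $n\equiv\alpha'\pmod L$, where $0\le\alpha<L/2$ and $\alpha'=L-1-\alpha$. We call $\alpha$ the *first index* of $I$.

The left half of $I$ corresponds to $n_i=n_{i+1}$, that is, to $n\equiv\alpha,\ \alpha'+L\pmod{2L}$. The right half corresponds to $n\equiv\alpha',\ \alpha+L\pmod{2L}$. Their first indices are $\alpha$ and $\alpha'$, respectively. The mass of the left half minus that of the right half is
$$d(I)=\sum_{j\ge0}(-1)^j\,(w_{\alpha+jL}-w_{\alpha'+jL}).$$
The bracketed terms are non-negative and non-increasing in $j$, so
$$0\le d(I)\le w_\alpha-w_{\alpha'}. \tag{6}$$

Let $I_i$ be the dyadic interval of length $2^{-i}$ containing $\xi$, and let $f_i$ be the fractional part of $2^i\xi$. Put $e_i=\mu(I_i\cap[0,\xi))-f_i\,\mu(I_i)$. Checking the cases $f_i<\frac12$ and $f_i\ge\frac12$ gives $e_i-e_{i+1}=\min[f_i,1-f_i]\,d(I_i)$. Since $e_i=0$ for large $i$, the middle expression in (5) equals
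$$e_0=\sum_i\min[f_i,1-f_i]\,d(I_i)\ge0 .$$

For the upper bound, cut the binary expansion of $\xi$ into blocks, each a possibly empty run of zeros followed by a one. Consider a block at levels $l,\dots,j$. The intervals $I_l,\dots,I_j$ have a common first index $\alpha$, and $I_{j+1}$ has first index $\beta=2^{j+1}-1-\alpha$. By (6), $d(I_i)\le w_\alpha-w_\beta$ throughout the block. The coefficients in the block sum to
$$\sum_{i=l}^{j-1}2^{i-j}f_j+(1-f_j)\le1 .$$
The block thus contributes at most $w_\alpha-w_\beta$. The next block starts with first index $\beta$, so the contributions telescope to at most $w_0$. ∎

For $q>0$, let $Z$ be the random variable that equals $z_n$ with probability $qr^n$. Taking $w_n=qr^n$ in the lemma gives
$$0\le\Delta_r(u):=u-P(Z<u)\le q . \tag{7}$$

### 6.2 Gray-timer on $M^{th}$

**Theorem 6.2.** *Let $M\ge2$ and $W\ge1$. Gray-timer on $M^{th}$ has steady-state ratio at most $\rho_M$ for every distribution of i.i.d. gaps. Its peak steady-state ratio is therefore optimal among all $M$-selective policies, including randomized policies that know the distribution.*

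*Proof.* Case $q=1$: Every session has one request, and the ratio is 1.

Case $0<q<1$: We first compare $T(s,Z)$ with $T(s,U)$. They coincide if $\Phi^{-1}(s)\ge\tau$. Otherwise, $P(T(s,Z)<y)$ equals $G(y)-\Delta_r(G(y))$ on the interval in (3), which has length at most $\tau<1$, and equals $G(y)$ elsewhere. By (4), (7) and Lemma 4.2,
$$E[k(T(s,Z),y)]\le(\rho+q)\min[y,1],\qquad E[T(s,Z)]\le\rho-M+\rho s+q\tau. \tag{8}$$
The sign in (7) matters here: it ensures that the miss term in (4) does not increase.

The number $J$ of requests in a session satisfies $P(J>j)=r^j$. Given $J$, the internal gaps are independent copies of a variable $Y$, distributed as $a$ conditioned on $a\le W$. Let $m=E[\min[Y,1]]$. A session has expected offline cost $1+mr/q$.

Request $M+n$ occurs and is followed by an internal gap with probability $r^{M+n}$. It occurs and ends the session with probability $qr^{M+n-1}$. The expected online cost of a session is therefore
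$$E[\min[J,M]]+\frac{r^M}q\,E[k(T(s,Z),Y)]+r^{M-1}E[T(s,Z)],$$
where $s$, $Z$ and $Y$ are independent, and $\rho E[s]=(\rho-1)(M-1)m$ by (2).

Since $M\ge2$, we have $E[\min[J,M]]=1+r+\dots+r^{M-1}\le M-q$. By (8), the cost is at most
$$\Big[M-q+r^{M-1}(\rho-M+q\tau)\Big]+m\Big[\rho\frac{r^M}q+r^M+(\rho-1)(M-1)r^{M-1}\Big].$$
The first bracket is at most $\rho$, because $\tau<1$. Using $r^M\le(M-1)r^{M-1}$, the second is at most
$$\rho\Big(\frac{r^M}q+(M-1)r^{M-1}\Big)\le\rho\Big(\frac{r^M}q+r+\dots+r^{M-1}\Big)=\rho\,\frac rq .$$
A session thus costs at most $\rho(1+mr/q)$ in expectation, and the renewal-reward theorem gives the claim.

Case $q=0$: There is a single session. By the proof of Lemma 6.1, $x_n$ visits each dyadic interval of length $2^{-i}$ twice in every period of length $2^{i+1}$. Hence $z_n$ is equidistributed. For fixed $s$ and $y$, the function $u\mapsto k(T(s,u),y)$ is bounded by 2 and piecewise monotone. Its averages along $z_n$ therefore converge to $E[k(T(s,U),y)]$. Dominated convergence and Lemma 4.2 give the claim.

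Optimality follows from Theorem 5.1. ∎

This guarantee needs the stochastic assumption. On arbitrary sequences the ratio of *Gray-timer on $M^{th}$* is unbounded, since an adversary can make $s$ tiny and wait out only the shortest timers.

A small change restores a worst-case bound. Replacing $s$ by $s+\eta$ adds at most $\rho\eta$ per session to the bound above, so the steady-state ratio is at most $\rho(1+\eta)$. For $M=2$ and $\eta=\frac12-\ln\frac32$, all non-zero timers lie in $[\frac12,1]$, and the session accounting of Section 4 gives competitive ratio at most 3. This deterministic variant keeps the worst-case guarantee of [2] and has peak steady-state ratio below 2.53.

### 6.3 The case $M=1$

For $M=1$, memoryless random timers achieve $\rho_1=e/(e-1)$ [3]. No deterministic policy that restarts after idle periods does as well.

**Theorem 6.3.** *Suppose that a deterministic policy has timers at most $W$, and uses the same timer $t$ after every gap longer than $W$. Its peak steady-state ratio is at least $8/5>e/(e-1)$.*

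*Proof.* If $t\ge3/5$, constant gaps $W+1$ give ratio $1+t\ge8/5$.

Otherwise, choose $t'\in(t,3/5)$ and put $q=\frac25e^{t'-5/8}$. Let $S(x)$ equal 1 on $[0,t')$, $\frac25e^{t'-x}$ on $[t',\frac58]$, $q$ on $[\frac58,W+1)$, and 0 afterwards. By (1), every timer in $[0,W]$ costs at least $t'+\frac25$. The timer $t$ costs $1+t$ and is used after at least a fraction $q$ of the requests. Also, $E[\min[a,1]]=t'+\frac25-\frac58q$.

Letting $t'\downarrow t$, the peak ratio is at least
$$\frac{t+\frac25+\frac35q}{t+\frac25-\frac58q},\qquad q=\tfrac25e^{t-5/8}.$$
This is at least $8/5$ exactly when $8q\ge3t+\frac65$. That inequality holds because $q\ge\frac25(t+\frac38)$. ∎

## 7 Results for Poisson requests

Let the gaps be exponential with rate $\lambda$. When $\lambda=1$, equation (1) gives $\varphi(t)=1$ for every $t$. No online policy therefore has a peak below $e/(e-1)$, as also shown in [2].

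**Theorem 7.1.** *There is a window $W\in(1.15,2)$ for which Gray-timer on $2^{nd}$ has steady-state ratio at most $e/(e-1)$ at every Poisson rate $\lambda$. The ratio tends to 1 as $\lambda\to0$ and as $\lambda\to\infty$. The same holds for random-timer on $2^{nd}$, with its own window.*

In this section and the Appendix, $M=2$, so $\theta=\tau$. If a session's first gap is $y$, its timers are $T(\theta y,\cdot)$, because the timer already equals 1 before $y$ reaches 1. For $V=U$ (random timers) or $V=Z$ (Gray timers, with $q=e^{-\lambda W}$), the fraction of requests that miss is
$$p_V(\lambda)=e^{-\lambda W}+\int_0^W\lambda e^{-\lambda y}\,E\big[e^{-\lambda T(\theta y,V)}\big]\,dy .$$
Let $b=1/(e-1)=0.58197\ldots$ and $x_*=W+1-b$. We compare with the classical random timer $X$ of [3], which has density $be^t$ on $[0,1]$ and miss fraction $p^*(\lambda)=E[e^{-\lambda X}]$. Define
$$A(x)=(x-W)^++\int_0^WP\big(y+T(\theta y,U)<x\big)\,dy,\qquad B(x)=E[(x-X)^+].$$
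The Laplace transforms of $A$ and $B$ are $p_U/\lambda^2$ and $p^*/\lambda^2$. The following facts are proved in the Appendix.

**Lemma 7.2.** *Let $1.15\le W\le2$.*

*(a) $A\le B$ on $[0,x_*]$, and $A(x)-B(x)=\min[b,x-x_*]$ for $x\ge x_*$. Also, $A(x)=O(x^3)$ as $x\to0$.*

*(b) The function $D(\lambda)=e^{\lambda x_*}(p_U-p_Z)/\lambda^2$ is non-negative, and is at most $1/16$ for $\lambda\le1$. Moreover, $e^{6\lambda}D(\lambda)$ is non-decreasing.*

*(c) For each $V\in\{U,Z\}$, some $W\in(1.15,2)$ gives $p_V(1)=p^*(1)$.*

*Proof of Theorem 7.1.* By (1), a policy with miss fraction $p$ pays $p+(1-p)/\lambda$ per request, against $(1-e^{-\lambda})/\lambda$ offline. Since $(\lambda-1)p^*=b(1-e^{1-\lambda})$, its ratio is
$$\frac{1+(\lambda-1)p}{1-e^{-\lambda}}=\frac e{e-1}+\frac{(\lambda-1)(p-p^*)}{1-e^{-\lambda}}. \tag{9}$$

Choose $W$ by Lemma 7.2(c), and let $H(\lambda)=e^{\lambda x_*}(p^*-p_Z)/\lambda^2$, so that $H(1)=0$. By (9), it suffices to show that $H\ge0$ for $\lambda>1$ and $H\le0$ for $\lambda<1$. Lemma 7.2(a) gives $H=H_+-H_-+D$, where
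$$H_+(\lambda)=\int_0^{x_*}e^{\lambda(x_*-x)}\big(B(x)-A(x)\big)\,dx,\qquad H_-(\lambda)=\frac{1-e^{-b\lambda}}{\lambda^2}.$$
The function $H_+$ is non-decreasing, $\lambda H_-(\lambda)$ is decreasing, and $H_-(1)=0.441\ldots>7/16$.

For $\lambda>1$, we have $H_-(1)-H_-(\lambda)\ge\frac7{16}(1-1/\lambda)$. By Lemma 7.2(b),
$$D(1)-D(\lambda)\le\tfrac1{16}\min[1,6(\lambda-1)]\le\tfrac7{16}(1-1/\lambda).$$
Hence $H(\lambda)\ge0$.

For $\lambda<1$, we have $H_-(\lambda)-H_-(1)\ge\frac7{16}(1/\lambda-1)$, while $D(\lambda)-D(1)\le\frac6{16}(1-\lambda)$. Hence $H(\lambda)\le0$. For random timers, the same argument applies with $D$ omitted.

As $\lambda\to0$, we have $1-p_V\le(1-e^{-\lambda W})(1-e^{-\lambda})=O(\lambda^2)$. As $\lambda\to\infty$, the bounds $A(x)=O(x^3)$ and $A(x)\le x$ give $p_Z\le p_U=O(\lambda^{-2})$. In both limits, the left side of (9) tends to 1. ∎

The improvement over the Poisson peak of *single-window on $2^{nd}$* is numerically small, and we do not claim a lower cost at every rate. The theorem shows that one deterministic policy meets both lower bounds: $e/(e-1)$ over Poisson processes, and $\rho_2$ over all i.i.d. gaps.

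## 8 Related work

The cost model, the insertion policies, the ratio $M+1$ and the Poisson benchmark come from Carlsson and Eager [2]. We know of no later improvement of their ratio for policies that are $M$-selective in our sense. Other work on elastic caching considers adaptive timers [4], general maintenance costs [5], rented edge services [6], and reductions to ski rental [7, 8].

Without selective insertion, each gap is a ski-rental instance. Karlin et al. [3] introduced the exponential timer density that achieves $e/(e-1)$. Our random timer is a shifted and truncated version of theirs with an added atom, and the unit-hazard segment in Theorem 5.1 is the standard ski-rental lower-bound device. Truncated versions of this distribution also appear in ski rental with predictions [9].

Karlin et al. also showed that deterministic algorithms approach $e/(e-1)$ on i.i.d. input by adapting to the observed statistics. Krishnan et al. [10] gave efficient algorithms that learn the best threshold. These methods accumulate information indefinitely. Theorem 6.2 instead bounds the expected cost of each session from a cold start, and Theorem 6.3 shows that the analogous statement for ordinary ski rental is false.

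The sequence $x_n$ is the van der Corput sequence in the Gray-code order of Antonov and Saleev [11]. Expanding its discrepancy over dyadic intervals is a standard technique. With equal weights, every sequence has counting error of order at least $\log N$ for infinitely many $N$ [12]. Discrepancy under geometric weights was studied by Niederreiter [13], and it is known that suitable weights permit bounded error (see, e.g., [14]). We claim no novelty for that phenomenon. We prove Lemma 6.1 in full because our application needs its sign and its constant.

## 9 Conclusions

For policies that take $M$ misses to reinsert an object after a long idle period, the ratio $M+1$ can be lowered to $c_M$ deterministically and to $\rho_M$ with randomization, and no further. Assuming i.i.d. gaps, even with a known distribution, does not lower the best guarantee below $\rho_M$. For $M\ge2$ it does remove the need for randomization, and a counter that is discarded after each idle window suffices.

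For *cache on $2^{nd}$ request*, the guarantee over all i.i.d. gap distributions falls from 3 to about 2.310, together with an optimal Poisson peak. The exact peak steady-state ratio of deterministic restarting policies with $M=1$ remains open. It lies between $8/5$ and 2.

## Appendix A: Additional steady-state proofs

We use the values $\theta=\tau=0.567143\ldots$, $\Phi(\tau)=0.19607\ldots$ and $e^\tau-1=0.76322\ldots$ The timer $T(\theta y,u)$ equals 1 whenever $y\ge y_*:=(1-\ln2)/\theta=0.5410\ldots$ Since $W\ge1.15$, we have $y_*<W-b$.

### A.1 Proof of Lemma 7.2(a)

Integration gives $B(x)=b\,\Phi(x)$ for $x\le1$, and $B(x)=x-b$ for $x\ge1$.

Case $x\le1$: The integrand defining $A(x)$ vanishes unless $y<\sigma$, where $\sigma$ solves $(1+\theta)\sigma+\Phi^{-1}(\theta\sigma)=x$. For $y<\sigma$, it is at most 1 and at most $(\rho-1)(e^{x-(1+\theta)y}-1)$. Integrating each bound gives
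$$A(x)\le\sigma,\qquad A(x)\le\frac{\rho-1}{1+\theta}\big(\Phi(x)-\theta\sigma\big).$$
Since $\rho-1=\theta/(1-\theta)$, these imply
$$\Phi(x)\ge\Big(\frac{1-\theta^2}\theta+\theta\Big)A(x)=\frac{A(x)}\theta .$$
As $\theta<b$, we obtain $A(x)\le B(x)$. Moreover, $\sigma\le\Phi(x)/\theta$ and $A(x)\le\sigma(\rho-1)(e^x-1)$, so $A(x)=O(x^3)$.

Case $1\le x\le W$: If $y>1-b$, then $\theta y>\Phi(\tau)$ and the timer is at least $e^\tau-1>b$. Thus $y+T(\theta y,U)<x$ implies $y\le x-b$, and so $A(x)\le x-b$.

Case $W\le x\le x_*$: Now $y+T(\theta y,U)<x$ implies $y\le\max[y_*,x-1]\le W-b$. Hence $A(x)\le(x-W)+(W-b)=B(x)$.

Case $x\ge x_*$: Since $x-1>y_*$, the integral in $A(x)$ equals $\min[W,x-1]$. This gives $A(x)-B(x)=\min[b,x-x_*]$. ∎

### A.2 Proof of Lemma 7.2(b)

We use $E[e^{-\lambda T}]=\lambda\int_0^\infty e^{-\lambda t}P(T<t)\,dt$ and the comparison of timer distributions in Section 6.2. Substituting $t=\theta y+w$ gives
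$$D(\lambda)=\int_0^\tau\!\!\int_0^{\Phi(w)/\theta}e^{\lambda(x_*-(1+\theta)y-w)}\,\Delta_r\big((\rho-1)(e^w-1)\big)\,dy\,dw. \tag{10}$$
By (7), with $q=e^{-\lambda W}$,
$$0\le D(\lambda)\le\frac1\theta\int_0^\tau e^{\lambda(1-b-w)}\,\Phi(w)\,dw .$$
The right side is convex in $\lambda$. Its values at $\lambda=0$ and $\lambda=1$ are
$$\frac{\Phi(\tau)-\tau^2/2}\tau<0.0622,\qquad \frac{e^{1-b}(\tau^2+3\tau-2)}\tau<0.0619 .$$
Both are below $1/16$, so $D\le1/16$ on $(0,1]$.

For monotonicity, multiplication of power series gives
$$\frac{\Delta_r(u)}{q^3}=\sum_{L\ge0}r^L\sum_{n=0}^L(L+1-n)\big(u-\mathbf 1[z_n<u]\big).$$
Each inner sum is non-negative, by Lemma 6.1 with $w_n=(L+1-n)^+$. Since $r$ increases with $\lambda$, the function $e^{3W\lambda}\Delta_r(u)$ is non-decreasing in $\lambda$. The exponential factor in (10) is also non-decreasing, because $(1+\theta)y+w<1.11<x_*$ on the domain of integration. As $3W\le6$, it follows that $e^{6\lambda}D(\lambda)$ is non-decreasing. ∎

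### A.3 Proof of Lemma 7.2(c)

At $\lambda=1$, we have $1-p^*=1-b=0.4180\ldots$ and
$$1-p_V=(1-e^{-W})(1-e^{-1})-\ell,\qquad \ell=\int_0^We^{-y}\,E\big[e^{-T(\theta y,V)}-e^{-1}\big]\,dy .$$

For $y\le1/3$, we have $\theta y<\Phi(\tau)$, so the timer is below $0.77$. Hence
$$\ell\ge(1-e^{-1/3})(e^{-0.77}-e^{-1})>0.026 .$$

In the other direction, $T(\theta y,V)<t\le1$ requires $\theta y<t-\ln(1+t)\le t^2/2-t^3/6$. Writing $e^{-T}-e^{-1}=\int_T^1e^{-t}\,dt$, we obtain
$$\ell\le\frac1\theta\int_0^1e^{-t}\Big(\frac{t^2}2-\frac{t^3}6\Big)dt=\frac1{6e\theta}<0.109 .$$

At $W=1.15$, these bounds give $1-p_V<0.432-0.026<1-b$. At $W=2$, they give $1-p_V>0.546-0.109>1-b$. Since $p_V(1)$ is continuous in $W$, some window in between gives equality. ∎
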